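\documentclass[10pt]{iopart}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\wpi}{w^{\rm PI}}

\begin{document}

\title{The average weights of a neural net with ever changing synapses: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average weights of a recurrent net that learns from noisy input are shown to converge, by expanding a single square. The proof needs no Master Equation, no matrix series and no diagonalization. It gives the pseudo-inverse formula of Heerema and van Leeuwen for the difference equation which they solved. For the net itself that formula is known to miss a variance term. We prove the corrected formula, and find exactly when the original one is valid.

\paragraph{Keywords:} recurrent neural network, energy saving learning rule, noisy patterns, average weights, pseudo-inverse, learning rate
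\end{abstract}

\pacs{84.35+i, 87.10+e}

\section{Introduction}

The aim of this article is to explain, with as little machinery as possible, why a net that never stops learning has weights that settle on the average. The input to such a net consists of imperfect copies of $p$ typical patterns. Every copy alters the synapses, so that a limit can be expected only for the expectation values of the weights.

Heerema and van Leeuwen \cite{HL} studied this problem for their energy saving learning rule \cite{hebb}. Their main result is that the average weights tend to a pseudo-inverse expression in the averaged patterns. To obtain it they set up a Master Equation, pass to $p$ cumulative variables in the manner of Diederich and Opper \cite{DO}, and sum a matrix series with the help of a quoted eigenvalue bound.

As printed, the result is not true in general. It requires an invertible correlation matrix and a bound on the learning rate. More seriously, the derivation omits the variance of the input, as van Leeuwen and Wemmenhove \cite{LW} pointed out. These authors found the corrected limit. In their derivation convergence is a hypothesis, which they test numerically. We shall prove both formulae: that of \cite{HL} for the equation actually solved there, in the whole range in which its matrix series converges, and that of \cite{LW} for the net itself, convergence included.

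The problem is also familiar under other names. The learning rule is the least-mean-square rule of Widrow and Hoff \cite{WH}, its `global' version is Kaczmarz's method \cite{K}, and its average is Landweber's iteration \cite{L}. The shortest treatment known to us is the standard one of that literature. One first finds a stationary point, subtracts it, and diagonalizes the matrix that propagates the difference \cite{W}. If the input does not span the whole space, the zero modes have to be split off.

One may ask whether these steps are needed. They are not, if one follows the increments of the average weights rather than their distance to a limit. The increments tend to zero, because their squares are paid for by the decrease of a non-negative quantity. This is the classical descent inequality for gradient methods, see Polyak \cite{P}, for which we claim no novelty. Since the increment determines the weights, the existence of the limit and its characterization then follow together, for noisy and noiseless input alike.

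The article is arranged as follows. Section~\ref{weights} contains the complete proof. In section~\ref{cases} we give a counterexample to the uncorrected formula, examine the condition on the learning rate, and show that the weights themselves keep fluctuating.

\section{The average weights of a net that learns from noisy input}
\label{weights}

The net has $N$ neurons, with states $x_j\in\{0,1\}$. The synapses of different receiving neurons learn separately, so we fix a neuron $i$, with threshold $\theta$, and write $w_j$ for $w_{ij}$ and $w=(w_1,\ldots,w_N)$. Let $V$ be the set of indices of its adaptable synapses. As in \cite{hebb} there is no self-connection: $i\notin V$ and $w_i=0$. For any vector $x$, let $\hat x$ be the vector obtained by replacing the components outside $V$ by zero.

\subsection{The learning rule}

When a pattern $x$ is presented, the weights change by
\be
\Delta w=\eta\,[\kappa-\gamma(x,w)](2x_i-1)\,\hat x ,
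\ee
where $\gamma(x,w)=(w\cdot x-\theta)(2x_i-1)$ is the stability coefficient, $\kappa>0$ the margin and $\eta>0$ the learning rate. For the moment $\eta$ may depend on $x$. Since $(2x_i-1)^2=1$, the rule reads
\be
\label{rule}
\Delta w=\eta\, r(x,w)\,\hat x ,\qquad r(x,w):=\kappa(2x_i-1)+\theta-w\cdot x .
\ee

At times $t_0,t_1,\ldots$ patterns are drawn with probabilities $P(x)$, independently of one another and of the initial weights, which have finite means. Let $m_n$ be the expectation of $w(t_n)$. The pattern drawn at $t_n$ is independent of $w(t_n)$, and $r$ is affine in $w$. Taking expectations in (\ref{rule}) therefore gives
\be
\label{mean}
m_{n+1}=m_n+d(m_n),\qquad d(w):=\sum_x c(x)\,r(x,w)\,\hat x ,
\ee
where $c(x)=P(x)\eta(x)$, and the sum runs over the patterns with $P(x)>0$.

\subsection{The limit of the average weights}
\label{limit}

Let $L$ be the linear span of the vectors $\hat x$ in (\ref{mean}). The map $d$ takes its values in $L$, so all $m_n$ lie in $m_0+L$. For $u\in L$ put
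\be
Q(u):=\sum_x c(x)\,(u\cdot\hat x)^2 .
\ee
Then $Q(u)>0$ unless $u=0$, because a vector of $L$ that is orthogonal to every $\hat x$ is orthogonal to itself. We assume that the learning rate is such that, for some $\lambda<2$,
\be
\label{rate}
Q(u)\le\lambda\,|u|^2\qquad(u\in L).
\ee
This condition cannot be weakened: see section~\ref{eta}.

Consider the squared error $E(w):=\sum_x c(x)\,r(x,w)^2$. For $u\in L$ we have $r(x,w+u)=r(x,w)-u\cdot\hat x$, so that, expanding the square,
\be
\label{square}
E(w+u)=E(w)-2\,u\cdot d(w)+Q(u).
\ee
With $w=m_n$ and $u=d(m_n)$ this yields
\be
\label{descent}
(2-\lambda)\,|d(m_n)|^2\le E(m_n)-E(m_{n+1}).
\ee
The numbers $E(m_n)$ thus decrease. Being non-negative they converge, and hence $d(m_n)\to0$.

Furthermore, by the definition of $d$,
\be
\label{inj}
u\cdot[d(w)-d(w+u)]=Q(u)>0\qquad(0\ne u\in L).
\ee
So $d$ is a one-to-one affine map from $m_0+L$ to $L$. These spaces have the same finite dimension, so the map is onto, and its inverse is affine and therefore continuous. Applying the inverse to $d(m_n)\to0$ we conclude that
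\be
\label{conv}
m_n\to m_\infty ,\qquad\mbox{the only zero of $d$ in $m_0+L$.}
\ee

This is the whole convergence proof. It holds for any finite family of real vectors $x$ with positive coefficients $c(x)$. To establish a formula for the limit, it remains only to substitute it into $d$.

\subsection{The pseudo-inverse solution}
\label{pseudo}

We now take $\eta$ constant and choose the input as in \cite{HL}: $P=p^{-1}\sum_{\mu=1}^pP^\mu$, where the components of $x$ are independent under each $P^\mu$. Let $\bar x^\mu$ be the mean of $x$ under $P^\mu$, and $y^\mu$ the mean of $\hat x$. Put $\alpha=p/N$ and
\be
\bar C^{\mu\nu}:=N^{-1}y^\mu\cdot y^\nu=N^{-1}\sum_{k\in V}\bar x^\mu_k\bar x^\nu_k .
\ee
The recursion solved in \cite{HL}, equations (29) and (32) there, is (\ref{mean}) with every cluster of patterns replaced by its mean:
\be
\label{HLeq}
\bar m_{n+1}=\bar m_n+\bar d(\bar m_n),\qquad
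\bar d(w):=\frac{\eta}{p}\sum_{\mu}r(\bar x^\mu,w)\,y^\mu ,
\ee
with $\bar m_0=m_0$. Section~\ref{limit} applies to it, with the vectors $\bar x^\mu$ and $c=\eta/p$. The matrix with rows $y^\mu$ has squared operator norm $N\|\bar C\|$, so condition (\ref{rate}) here means $\eta\|\bar C\|<2\alpha$.

Suppose that $\bar C$ is invertible, and let
\be
\label{PI}
\wpi:=m_0+N^{-1}\sum_{\mu,\nu}r(\bar x^\mu,m_0)\,(\bar C^{-1})^{\mu\nu}\,y^\nu .
\ee
The vector $\wpi-m_0$ lies in the span of the $y^\nu$, and its inner product with $y^\mu$ is $r(\bar x^\mu,m_0)$. Hence all $r(\bar x^\mu,\wpi)$ vanish, and $\bar d(\wpi)=0$. By (\ref{conv}), $\bar m_n\to\wpi$.

This is the result (38)--(40) of \cite{HL}. Nothing has been lost through our two hypotheses. The proof given there rests on the assertion $(I-\eta\bar C/\alpha)^n\to0$, its equation (37), and this is true precisely when $\bar C$ is invertible and $\eta\|\bar C\|<2\alpha$.

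Our $r(\bar x^\mu,m_0)$ is the quantity $G_i^\mu$ derived in \cite{HL}. In the final equation (40) of that article it is rewritten as $[\kappa-\gamma(\bar x^\mu,m_0)](2\bar x_i^\mu-1)$. The two agree if $\bar x_i^\mu$ is $0$ or $1$, and also if $m_0=0$ and $\theta=0$, as in the simulations reported there. In general the rewriting is not valid, and we keep $r$.

\subsection{The effect of the variance}

We return to the exact equation (\ref{mean}). Let $j\in V$. The function $r(x,w)$ is affine in $x$, and the coefficient of $x_j$ is $-w_j$. By independence of the components, its covariance with $x_j$ under $P^\mu$ is $-w_j\bar x_j^\mu(1-\bar x_j^\mu)$. Averaging over $\mu$ we find, as in \cite{LW},
\be
\label{var}
d_j(w)=\bar d_j(w)-\eta\,\sigma_j^2w_j ,\qquad
\sigma_j^2:=\frac1p\sum_\mu\bar x_j^\mu(1-\bar x_j^\mu).
\ee
Noise thus acts as a decay of the weights, a well-known effect \cite{B}.

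Each $y^\mu$ is an average of vectors $\hat x$, so $\wpi$ lies in $m_0+L$. Moreover $d_j(\wpi)=-\eta\sigma_j^2\wpi_j$. It follows from (\ref{conv}) that $m_\infty=\wpi$ if and only if
\be
\label{iff}
\sigma_j\wpi_j=0\qquad\mbox{for all }j\in V .
\ee

Next, let $\sigma_j>0$ for all $j\in V$, and let $w^\circ=m_0-\hat m_0$ be the non-adaptable part of the average weights. For a vector $w$ with this non-adaptable part, the equation $d(w)=0$ reads
\be
\label{LWeq}
\sum_{k\in V}\Big(\sum_\mu\bar x_j^\mu\bar x_k^\mu+p\,\sigma_j^2\delta_{jk}\Big)w_k
=\sum_\mu r(\bar x^\mu,w^\circ)\,\bar x_j^\mu\qquad(j\in V).
\ee
The matrix on the left is positive definite, so $m_\infty$ is the only solution. This is the formula (38) of \cite{LW}.

Finally, let all these $\sigma_j$ equal $\sigma>0$. This happens, with $\sigma^2=b(1-b)$, when each bit of a typical pattern is flipped with probability $b\in(0,1)$. For $w=w^\circ+N^{-1}\sum_\nu F^\nu y^\nu$, equation (\ref{var}) gives
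\be
d(w)=\frac{\eta}{p}\sum_\mu\left[r(\bar x^\mu,w^\circ)-(\bar CF)^\mu-\alpha\sigma^2F^\mu\right]y^\mu .
\ee
As $\bar C+\alpha\sigma^2I$ is positive definite, we can choose $F$ so that all brackets vanish. Hence
\be
\label{ridge}
m_\infty=w^\circ+N^{-1}\sum_{\mu,\nu}r(\bar x^\mu,w^\circ)
\left[(\bar C+\alpha\sigma^2I)^{-1}\right]^{\mu\nu}y^\nu .
\ee
Compared with (\ref{PI}), the diagonal of $\bar C$ is raised, and the initial values of the adaptable weights are forgotten. We collect what has been proved.

\medskip\noindent
{\bf Theorem.} {\em
(a) If $\bar C$ is invertible and $\eta\|\bar C\|<2\alpha$, the solution of the recursion (\ref{HLeq}) of Heerema and van Leeuwen converges to their expression (\ref{PI}).

(b) Under condition (\ref{rate}) the average weights of the net converge, for any distribution of the patterns and any initial weights with finite means. The limit is the only zero of $d$ in $m_0+L$.

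(c) For constant $\eta$ and the input of section~\ref{pseudo}, the limit in (b) is given by (\ref{LWeq}) if all $\sigma_j$, $j\in V$, are positive, and by (\ref{ridge}) if they are also equal. If $\bar C$ is invertible, the limit equals (\ref{PI}) exactly when (\ref{iff}) holds, and in particular for noiseless input.}

\section{Analysis of the hypotheses}
\label{cases}

None of the following is needed for the theorem. It shows why the statement of \cite{HL} had to be amended, and that the amended statement covers the learning rules used there.

\subsection{A net of two neurons}

Take $N=2$, $i=1$, $V=\{2\}$, $p=1$, $\theta=0$ and vanishing initial weights. Let $x_1=1$ always, and let $x_2=1$ with probability $1-b$, where $0<b<1$. The rule is $\Delta w_2=\eta(\kappa-w_2)x_2$, so the average of $w_2$ at time $t_n$ is
\be
\kappa-\kappa\,[1-\eta(1-b)]^n .
\ee
It tends to $\kappa$ if $\eta(1-b)<2$, and has no limit otherwise. Both (\ref{PI}) and the printed equation (40) of \cite{HL} give $\kappa/(1-b)$. The discrepancy comes from equation (27) of that article, which factorizes the cluster average of a product of two components, and fails when the two are the same.

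\subsection{The admissible learning rates}
\label{eta}

By the Cauchy--Schwarz inequality, $Q(u)\le\lambda|u|^2$ holds with
\be
\lambda=\sum_xP(x)\,\eta(x)\sum_{k\in V}x_k .
\ee
For the global rule of \cite{HL}, $\eta(x)=1/\sum_{k\in V}x_k$, this gives $\lambda\le1$. (If $\hat x=0$ no weight changes, and $\eta(x)$ may be given any positive value.) The average weights therefore converge for every input, a case that a derivation with constant $\eta$ does not cover. For the local rule, $\eta=1/(Na)$ with $a$ the mean activity, it suffices that on the average fewer than $2Na$ neurons of $V$ are active.

Conversely, suppose that the maximum $\lambda$ of $Q$ on the unit sphere of $L$ is at least $2$, and is attained at $u$. Stationarity at $u$ gives $\sum_xc(x)(u\cdot\hat x)\hat x=\lambda u$. The solutions of (\ref{mean}) starting at $m_0$ and at $m_0+u$ then differ by $(1-\lambda)^nu$, so they cannot both converge. Condition (\ref{rate}) is thus necessary for convergence from all initial weights.

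When it holds, the convergence is geometric. Choose $\epsilon>0$ with $Q(u)\ge\epsilon|u|^2$ on $L$, and put $e_n=m_n-m_\infty$. By (\ref{inj}), $Q(e_n)\le|e_n|\,|d(m_n)|$, whence $|d(m_n)|^2\ge\epsilon\,Q(e_n)$. By (\ref{square}), $Q(e_n)=E(m_n)-E(m_\infty)$. So (\ref{descent}) implies
\be
Q(e_{n+1})\le[1-(2-\lambda)\epsilon]\,Q(e_n).
\ee

\subsection{Fluctuations of the weights}

It is also asserted in \cite{HL} that the weights themselves have no limit. Let $V$ be non-empty, and let the bits be flipped with probability $b\in(0,1)$. With probability one, every binary pattern is then presented infinitely often. If, along such a sequence, $w(t_n)$ had a limit $w$, the increments (\ref{rule}) would tend to zero. This would force $r(x,w)=0$ for every $x$ with $\hat x\ne0$. But for two such patterns that differ only in $x_i$, the values of $r$ differ by $2\kappa$. Hence, with probability one, the weight vector does not converge.

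\section{Conclusions}

The convergence of the average weights comes down to two facts. Their increments tend to zero, by (\ref{descent}), and the increment determines the weights, by (\ref{inj}). Neither fact requires spectral theory or advance knowledge of the limit.

The explicit formulae follow by substitution. If the variance of the input is left out, one obtains the pseudo-inverse expression (\ref{PI}) of Heerema and van Leeuwen. If it is kept, one obtains the expression (\ref{LWeq}) of van Leeuwen and Wemmenhove, without having to assume convergence. The pseudo-inverse expression is the true limit exactly when it assigns zero weight to every adaptable synapse with noisy input.

\end{document}
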